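\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\su}{\overline{\sigma}}
\newcommand{\sd}{\underline{\sigma}}
\newcommand{\fb}{\boldsymbol{\theta}}

\begin{document}
\title{A Short Proof of Gaussian Optimality and Solvability Equivalence for Randomized Control under Knightian Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the results of Li, Fei and Fei on entropy-regularized control of a scalar system driven by $G$-Brownian motion. For any solution of the Hamilton-Jacobi-Bellman (HJB) equation, the Gibbs density is well defined and is the unique maximizer. In the discounted linear-quadratic (LQ) case, a strictly concave quadratic is the value function, with the associated Gaussian feedback optimal, if and only if it satisfies an algebraic Riccati system and one scalar inequality. This criterion does not involve the exploration weight and remains valid at weight zero, so the solvability equivalence follows at once. Exactly one such quadratic meets it when the reward is strictly concave and the discounted system is stabilizable at the largest volatility. Our Riccati system corrects the one printed in the original paper. The LQ proof uses It\^o's formula for quadratic polynomials, the inequality $\ln y\le y-1$ and a triangular $3\times3$ matrix. It needs neither the dynamic programming principle nor moment equations.
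\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{andomized} controls are the usual model of exploration in continuous-time reinforcement learning (RL). The agent chooses a distribution of actions and is rewarded for its entropy. When the volatility of the environment is known only to lie in an interval, an ambiguity-averse agent evaluates each policy under the least favorable model. The sublinear expectation of Peng \cite{peng} describes this form of Knightian uncertainty.

Wang et al.\ \cite{wzz} introduced the exploratory formulation under a single probability measure. They showed that the optimal LQ policy is Gaussian and that the exploratory and non-exploratory LQ problems are solvable together. Li et al.\ \cite{lff} carried this theory over to $G$-Brownian motion. Their main result has three parts: the Gibbs form of the maximizer in the HJB equation \cite[Theorem~1]{lff}, the optimality of a Gaussian feedback in the LQ case \cite[Proposition~1]{lff}, and the solvability equivalence \cite[Proposition~2]{lff}.

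The work in the existing proofs lies in the last two parts, and it has three sources:
\begin{enumerate}
\item The Gaussian feedback must be shown to be admissible. Wang et al.\ \cite{wzz} solve the differential equations for the moments of the optimal state, case by case, and impose a lower bound on the discount rate.
\item These equations are not available under sublinear expectation. Li et al.\ \cite{lff} replace them by Gronwall estimates. Those are upper bounds only, so they do not transfer decay from one state process to the other.
\item Both proofs of the equivalence start from the assertion that a value function solves its HJB equation. This rests on dynamic programming with unbounded controls and an infinite horizon.
\end{enumerate}

We remove these three steps as follows.
\begin{itemize}
\item On a quadratic polynomial, the nonlinear generator is the ordinary generator at one of the two extreme volatilities. This gives a single inequality, Lemma~\ref{lem:ito}, which we use for verification, admissibility and policy evaluation alike.
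\item Under a Gaussian feedback with affine mean and constant variance, the ordinary generator acts on these polynomials by a triangular matrix. Exploration does not change its diagonal. One diagonal entry decides admissibility, and the Riccati equation determines whether that entry is below the discount rate.
\item Inverting a triangular matrix evaluates the feedback. This replaces dynamic programming.
\end{itemize}
The non-exploratory problem is the case of weight zero throughout, so nothing is proved twice. Our Theorem~\ref{thm:gibbs} and Propositions~\ref{prop:lq}--\ref{prop:limit} correspond to the statements with the same numbers in \cite{lff}, and no result of that paper is used. Remark~\ref{rem:correct} explains the corrections that its LQ statement requires.

The ingredients have well-known precedents. The proof of Theorem~\ref{thm:gibbs} is Gibbs' inequality \cite{ct}, with the normalization used by Jia and Zhou \cite{jz}. We arrange it so that finiteness of the normalizing integral is a conclusion, but we do not claim that it is shorter than the standard relative entropy argument; the simplification is in the LQ results. Zhu et al.\ \cite{zgl} use relative entropy for verification in a discrete-time LQ problem. Sun and Yong \cite[Theorems~3.2 and~4.3]{sy} read the Riccati equation as a Lyapunov equation and characterize solvability by stabilizing solutions. Theirs is the closest criterion to ours, for a problem without entropy or ambiguity. The choice of an extreme volatility by the sign of the second derivative is familiar from Avellaneda et al.\ \cite{alp} and Peng \cite{peng}. The matrix form of the generator is the basic tool for polynomial processes \cite{ckt}.

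Section~II fixes the model, and Section~III treats the HJB equation. Section~IV solves the LQ problem. Section~V proves the solvability equivalence and its consequences, and Section~VI concludes. Appendix~A solves the Riccati system.

\section{Basic Model}
\subsection{Sublinear Expectations}
Let $B$ be the canonical process on the space of continuous real paths starting at zero, and let $0<\sd\le\su<\infty$. By Denis et al.\ \cite{dhp}, the $G$-expectation and the corresponding lower expectation have the form
\[
\Eh[\xi]=\sup_{\Pb\in\mathcal Q}E_\Pb[\xi],\qquad
\mathcal E[\xi]=\inf_{\Pb\in\mathcal Q}E_\Pb[\xi],
\]
where the family $\mathcal Q$ has the following properties:
\begin{enumerate}
\item[(Q1)] under each $\Pb\in\mathcal Q$, $B$ is a continuous martingale with $\sd^2dt\le d\langle B\rangle_t\le\su^2dt$;
\item[(Q2)] $\mathcal Q$ contains the laws $\underline\Pb$ and $\overline\Pb$ of $\sd W$ and $\su W$, where $W$ is a standard Brownian motion.
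\end{enumerate}
Stochastic differential equations (SDEs) are required to hold under every $\Pb\in\mathcal Q$. For $y\in\R$, put
\[
\Gt[y]=\tfrac12\bigl(\sd^2y^+-\su^2y^-\bigr)=\tfrac12\min_{\sd^2\le s\le\su^2}sy .
\]

\subsection{Exploratory Dynamics and Entropy Regularization}
The action space $U\subset\R$ is a Borel set of positive Lebesgue measure, and $\mathcal P(U)$ is the set of probability densities on it. The drift $b$, volatility $\sigma$ and reward $r$ are real Borel functions on $\R\times U$. Fix a discount rate $\rho>0$ and an exploration weight $\lambda>0$. For $\theta\in\mathcal P(U)$, with $0\ln0=0$, set
\begin{gather*}
\tilde b(x,\theta)=\int_U b(x,u)\theta(u)\,du,\qquad
\tilde\sigma(x,\theta)=\Bigl(\int_U\sigma^2(x,u)\theta(u)\,du\Bigr)^{1/2},\\
g(x,\theta)=\int_U\bigl(r(x,u)-\lambda\ln\theta(u)\bigr)\theta(u)\,du .
\end{gather*}
A randomized control is a progressively measurable density-valued process $\theta=(\theta_t)$. Its state and its reward, and the value function, are given by
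\begin{gather}
dX_t=\tilde b(X_t,\theta_t)\,dt+\tilde\sigma(X_t,\theta_t)\,dB_t,\qquad X_0=x,\label{eq:state}\\
J(x,\theta)=\mathcal E\Bigl[\int_0^\infty e^{-\rho t}g(X_t,\theta_t)\,dt\Bigr],\qquad
V_\lambda(x)=\sup_{\theta\in\mathcal A(x)}J(x,\theta).\notag
\end{gather}
The admissible set $\mathcal A(x)$ of the LQ problem is specified in Section~IV. A feedback $\fb(\cdot\,;x)$ generates the control $\theta_t=\fb(\cdot\,;X_t)$. We call the feedback \emph{admissible} if this control belongs to $\mathcal A(x)$ for every $x$, and \emph{optimal} if it also attains $V_\lambda(x)$ for every $x$.

The non-exploratory problem is included by a convention. When $\lambda=0$, the controls are Dirac measures $\theta_t=\delta_{u_t}$, and $\tilde b,\tilde\sigma,g$ stand for $b,\sigma,r$. Thus $V_\lambda$ for $\lambda>0$ and $V_0$ are the functions $V$ and $V^{\rm ne}$ of \cite{lff}.

\section{The HJB Equation and Its Maximizer}
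In this section $\lambda>0$. For a twice differentiable function $v$, write
\begin{align*}
L^\theta v(x)&=\tilde b(x,\theta)v'(x)+\tilde\sigma^2(x,\theta)\Gt[v''(x)],\\
\Psi(x,u)&=r(x,u)+b(x,u)v'(x)+\sigma^2(x,u)\Gt[v''(x)].
\end{align*}
The HJB equation is
\begin{equation}\label{eq:hjb}
\rho v(x)=\sup_{\theta\in\mathcal P(U)}\int_U\bigl(\Psi(x,u)-\lambda\ln\theta(u)\bigr)\theta(u)\,du,
\end{equation}
where the supremum runs over the densities for which the integral is defined. By linearity, the integral equals $g(x,\theta)+L^\theta v(x)$ whenever these terms are finite.

\begin{theorem}\label{thm:gibbs}
Equation \eqref{eq:hjb} holds at $x$ if and only if $\int_Ue^{\Psi(x,u)/\lambda}du=e^{\rho v(x)/\lambda}$. In that case the supremum is attained, and the only maximizer, up to null sets, is
\begin{equation}\label{eq:gibbs}
\fb^*(u;x)=\frac{e^{\Psi(x,u)/\lambda}}{\int_Ue^{\Psi(x,u')/\lambda}\,du'} .
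\end{equation}
\end{theorem}
\begin{proof}
Put $p(u)=e^{(\Psi(x,u)-\rho v(x))/\lambda}$ and $\Phi(\theta)=\int_U\theta\ln(p/\theta)\,du$. Then \eqref{eq:hjb} says that $\sup\Phi=0$. From $\ln y\le y-1$ we have
\begin{equation}\label{eq:log}
\theta\ln(p/\theta)\le p-\theta,\quad\text{with equality exactly where }\theta=p .
\end{equation}
If $\int p=1$, integrating \eqref{eq:log} gives $\Phi(\theta)\le0$, with equality exactly when $\theta=p$ a.e. In this case $p$ is the density \eqref{eq:gibbs}.

Conversely, let $\sup\Phi=0$. Then \eqref{eq:log} gives $\int p\ge1$. For large $n$, the restriction of $p$ to $\{|u|+|\Psi(x,u)|\le n\}$ has a finite positive mass $z_n$. Dividing it by $z_n$ gives a density at which $\Phi=\ln z_n$. Hence $z_n\le1$, and so $\int p\le1$.
\end{proof}

The link between \eqref{eq:hjb} and the control problem is It\^o's formula. Write $\tilde\sigma_t=\tilde\sigma(X_t,\theta_t)$. For $f\in C^2$ and $\beta\in\R$, under each $\Pb\in\mathcal Q$,
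\begin{equation}\label{eq:ito}
e^{-\beta T}f(X_T)+\int_0^Te^{-\beta t}(\beta f-L^{\theta_t}f)(X_t)\,dt
=f(x)+\int_0^Te^{-\beta t}f'(X_t)\tilde\sigma_t\,dB_t+\Gamma_T,
\end{equation}
where, by (Q1),
\[
\Gamma_T=\int_0^Te^{-\beta t}\tilde\sigma_t^2\Bigl(\tfrac12f''(X_t)\,d\langle B\rangle_t-\Gt[f''(X_t)]\,dt\Bigr)\ge0 .
\]
This formula also holds when $\lambda=0$.

\begin{remark}
As in \cite{lff}, Theorem~\ref{thm:gibbs} concerns a given solution of \eqref{eq:hjb}. It does not assert that a general value function is smooth. A $C^2$ solution $v$ is identified with the value function by the following standard argument, which is not needed later. Suppose that a control $\theta$ satisfies $v'(X)\tilde\sigma\in M_G^2(0,T)$ and $v''(X)\tilde\sigma^2\in M_G^1(0,T)$ for all $T$, in the notation of \cite{peng}. Suppose also that $\Eh[\int_0^\infty e^{-\rho t}|g|\,dt]<\infty$ and that
\[
\varepsilon_T=\Eh\Bigl[e^{-\rho T}|v(X_T)|+\int_T^\infty e^{-\rho t}|g(X_t,\theta_t)|\,dt\Bigr]
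\]
has lower limit zero. For $\varphi\in M_G^2(0,T)$ and $\eta\in M_G^1(0,T)$, the variable $\int_0^T(\varphi\,dB+\frac12\eta\,d\langle B\rangle-\Gt[\eta]\,dt)$ has lower expectation zero \cite[Sec.~4.1]{peng}. So for $f=v$ and $\beta=\rho$, the right side of \eqref{eq:ito} has lower expectation $v(x)$. Since $g\le\rho v-L^\theta v$, we get $J(x,\theta)\le v(x)+\varepsilon_T$. If $\theta$ is generated by \eqref{eq:gibbs}, then $g=\rho v-L^\theta v$ and $|J(x,\theta)-v(x)|\le\varepsilon_T$. Hence, if every admissible control meets these conditions and \eqref{eq:gibbs} is admissible, then $v=V_\lambda$ and \eqref{eq:gibbs} is optimal.
\end{remark}

\section{The Linear-Quadratic Problem}
From now on $\lambda\ge0$, $U=\R$, and
\[
b=Ax+Fu,\qquad \sigma=Cx+Du,\qquad
r=-\Bigl(\frac M2x^2+Ixu+\frac K2u^2+Px+Qu\Bigr),
\]
with real coefficients, $M\ge0$ and $K>0$. Following \cite{lff}, a control belongs to $\mathcal A(x)$ if
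\begin{enumerate}
\item[(A1)] $\Eh[\int_0^T\int_\R u^2\,\theta_t(du)\,dt]<\infty$ for every $T$;
\item[(A2)] $\liminf_{T\to\infty}e^{-\rho T}\Eh[X_T^2]=0$;
\item[(A3)] $\Eh[\int_0^\infty e^{-\rho t}|g(X_t,\theta_t)|\,dt]<\infty$.
\end{enumerate}
The same conditions are imposed when $\lambda=0$, as the proof of \cite[Proposition~2]{lff} presupposes. The coefficients of \eqref{eq:state} are Lipschitz in the state. Under (A1) the equation therefore has a unique solution, and the usual estimate gives $\Eh[\sup_{t\le T}X_t^2+\int_0^T\tilde\sigma_t^2dt]<\infty$.

Let $\Pi$ be the space of polynomials of degree at most two. For $f\in\Pi$, put $\Pb_f=\overline\Pb$ if $f''\le0$, and $\Pb_f=\underline\Pb$ otherwise.

\begin{lemma}\label{lem:ito}
Let $f\in\Pi$, and let $\theta$ satisfy (A1).
\begin{enumerate}
\item[(i)] For all $\beta\in\R$, $T\ge0$ and $\Pb\in\mathcal Q$,
\[
E_\Pb\Bigl[e^{-\beta T}f(X_T)+\int_0^Te^{-\beta t}(\beta f-L^{\theta_t}f)(X_t)\,dt\Bigr]\ge f(x),
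\]
with equality for $\Pb=\Pb_f$.
\item[(ii)] If $\theta\in\mathcal A(x)$ and $g+L^{\theta}f\le\rho f$ along $(X_t,\theta_t)$, then $J(x,\theta)\le f(x)$. If equality holds along $(X_t,\theta_t)$, then $J(x,\theta)=f(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By the Cauchy-Schwarz inequality, $\sup_{t\le T}|f'(X_t)|\,(\int_0^T\tilde\sigma_t^2dt)^{1/2}$ is integrable. By the Burkholder-Davis-Gundy inequality, the stochastic integral in \eqref{eq:ito} then has mean zero. Moreover $\Gamma_T\ge0$, and $\Gamma_T=0$ under $\Pb_f$ because $f''$ is constant.

(ii) Take $\beta=\rho$ in (i), and let $T\to\infty$ along a sequence given by (A2). The terminal term vanishes, and (A3) allows dominated convergence under each $\Pb$. The equality in (i) gives $E_{\Pb_f}[\int_0^\infty e^{-\rho t}g\,dt]\le f(x)$, so $J(x,\theta)\le f(x)$. If $g=\rho f-L^\theta f$, the inequality in (i) gives $E_\Pb[\int_0^\infty e^{-\rho t}g\,dt]\ge f(x)$ for every $\Pb$.
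\end{proof}

Now fix a candidate $w(x)=\frac12\alpha_2x^2+\alpha_1x+\alpha_0$ with $\alpha_2<0$, and define
\[
\kappa=K-\alpha_2D^2\su^2>0,\qquad
\ell=\frac{\alpha_2(F+CD\su^2)-I}{\kappa},\qquad
m=\frac{\alpha_1F-Q}{\kappa},\qquad u^*(x)=\ell x+m .
\]
The associated feedback and constant are
\[
\fb^\lambda(\cdot\,;x)=\mathcal N\Bigl(u^*(x),\frac\lambda\kappa\Bigr),\qquad
c_\lambda=\frac{\lambda}{2\rho}\ln\frac{2\pi\lambda}{\kappa}
=\frac{\lambda}{2\rho}\Bigl(\ln\frac{2\pi e\lambda}{\kappa}-1\Bigr),
\]
with $\fb^0(\cdot\,;x)=\delta_{u^*(x)}$ and $c_0=0$. Take $v=w$ in the definition of $\Psi$. Since $\Gt[w'']=\frac12\su^2\alpha_2$, completing the square in $u$ gives
\begin{equation}\label{eq:square}
\Psi(x,u)=h(x)-\frac\kappa2\bigl(u-u^*(x)\bigr)^2,
\end{equation}
where
\[
h(x)=\frac\kappa2(\ell x+m)^2+\frac12\bigl((2A+C^2\su^2)\alpha_2-M\bigr)x^2+(A\alpha_1-P)x .
\]
For $\lambda>0$, \eqref{eq:square} reads $\Psi=h+\rho c_\lambda+\lambda\ln\fb^\lambda$. Integrating \eqref{eq:log} with $p=\fb^\lambda(\cdot\,;x)$, we obtain for every $\theta$ with finite second moment
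\begin{equation}\label{eq:key}
g(x,\theta)+L^\theta w(x)\le h(x)+\rho c_\lambda,\quad\text{with equality for }\theta=\fb^\lambda(\cdot\,;x).
\end{equation}
For $\lambda=0$, \eqref{eq:key} is immediate from \eqref{eq:square}. Thus, for every $\lambda$, the HJB equation for $w+c_\lambda$ is $\rho w=h$. In coefficients, this is the Riccati system
\begin{equation}\label{eq:ric}
\rho\alpha_2=\kappa\ell^2+(2A+C^2\su^2)\alpha_2-M,\qquad
(\rho-A-F\ell)\alpha_1=-P-Q\ell,\qquad
\rho\alpha_0=\frac{\kappa m^2}{2}.
\end{equation}

Two functions of a feedback gain $z\in\R$ will be used:
\[
\gamma(z)=2(A+Fz)+\su^2(C+Dz)^2,\qquad q(z)=M+2Iz+Kz^2 .
\]
Comparing the coefficients of $x^2$ in \eqref{eq:square} at $u=zx$ gives
\begin{equation}\label{eq:gain}
\alpha_2\gamma(z)-q(z)=h''-\kappa(z-\ell)^2 .
\end{equation}
Taking $z=\ell$, we see that the first equation of \eqref{eq:ric}, which is $\rho\alpha_2=h''$, can be written as
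\begin{equation}\label{eq:lyap}
|\alpha_2|\bigl(\rho-\gamma(\ell)\bigr)=q(\ell).
\end{equation}

Under $\fb^\lambda$ with $\lambda>0$, the state equation becomes
\begin{equation}\label{eq:closed}
dX_t=\bigl(AX_t+Fu^*(X_t)\bigr)dt+\sqrt{\bigl(CX_t+Du^*(X_t)\bigr)^2+\lambda D^2/\kappa}\;dB_t .
\end{equation}
For $\lambda=0$, the square root is replaced by $CX_t+Du^*(X_t)$. In both cases the coefficients are Lipschitz. So there is a unique solution, with $\Eh[\sup_{t\le T}X_t^2]<\infty$ \cite[Ch.~5]{peng}, and (A1) holds. For $s\in\{\sd^2,\su^2\}$, let
\[
L_sf=(Ax+Fu^*)f'+\frac s2\bigl((Cx+Du^*)^2+\lambda D^2/\kappa\bigr)f'' .
\]
For $f\in\Pi$, the function $L^{\fb^\lambda}f$ equals $L_{\su^2}f$ if $f''\le0$, and $L_{\sd^2}f$ if $f''\ge0$. In the basis $1,x,x^2$ of $\Pi$, the linear map $L_s$ is triangular, with diagonal
\begin{equation}\label{eq:diag}
0,\qquad a=A+F\ell,\qquad \gamma_s=2a+s(C+D\ell)^2 .
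\end{equation}
None of these entries depends on $\lambda$, and $2a\le\gamma_s\le\gamma_{\su^2}=\gamma(\ell)$.

\begin{lemma}\label{lem:adm}
For each $\lambda\ge0$, the feedback $\fb^\lambda$ is admissible if and only if $\gamma(\ell)<\rho$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma(\ell)$. If $\gamma<\rho$, choose $\beta$ with $\max(\gamma,0)<\beta<\rho$, and let $f=-(x^2+n)$. Then $\beta f-L_{\su^2}f$ equals $-(\beta-\gamma)x^2-\beta n$ plus an affine function independent of $n$. It is therefore nonpositive for large $n$. Lemma~\ref{lem:ito}(i) gives $\Eh[X_T^2]\le(x^2+n)e^{\beta T}$. This implies (A2), and also (A3), since $x\mapsto g(x,\fb^\lambda(\cdot\,;x))$ belongs to $\Pi$.

If $\gamma\ge\rho$, then $\gamma>\max(0,a)$. By \eqref{eq:diag}, $L_{\su^2}f=\gamma f$ for some $f\in\Pi$ with $f''<0$. Lemma~\ref{lem:ito}(i) with $\beta=\gamma$ gives $E_{\overline\Pb}[f(X_T)]=e^{\gamma T}f(x)$. Thus (A2) fails whenever $f(x)\ne0$.
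\end{proof}

\begin{proposition}\label{prop:lq}
Let $\lambda\ge0$, and let $\alpha_2<0$, $\alpha_1$, $\alpha_0$ solve \eqref{eq:ric}. Assume $q(\ell)>0$, which is automatic if $M>I^2/K$. Then
\[
V_\lambda(x)=\tfrac12\alpha_2x^2+\alpha_1x+\alpha_0+c_\lambda,
\]
and the feedback $\fb^\lambda=\mathcal N(\ell x+m,\lambda/\kappa)$ is optimal. For $\lambda>0$, the corresponding state is the unique solution of \eqref{eq:closed}.
\end{proposition}
\begin{proof}
By \eqref{eq:lyap}, $\gamma(\ell)<\rho$, so $\fb^\lambda$ is admissible by Lemma~\ref{lem:adm}. Put $f=w+c_\lambda$. Since $\rho w=h$, \eqref{eq:key} says that $g+L^\theta f\le\rho f$ for all $\theta$, with equality for $\fb^\lambda$. Now apply Lemma~\ref{lem:ito}(ii).
\end{proof}

Li et al.\ \cite{lff} work with a negative root $\alpha_2$ and with $M$ sufficiently large. Proposition~\ref{prop:lq} shows that $M>I^2/K$ is large enough. The next lemma, proved in Appendix~A, says exactly when the root exists. Its condition is mean-square stabilizability of the discounted system at the largest volatility.

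\begin{lemma}\label{lem:root}
Let $M>I^2/K$. System \eqref{eq:ric} has a solution with $\alpha_2<0$ if and only if $\gamma(z)<\rho$ for some $z\in\R$. This solution is unique, and
\begin{equation}\label{eq:ray}
\frac1{|\alpha_2|}=\max_{z\in\R}\frac{\rho-\gamma(z)}{q(z)} .
\end{equation}
\end{lemma}

\begin{remark}\label{rem:correct}
The coefficients of \cite{lff} are $k_2=\alpha_2$, $k_1=\alpha_1$ and $k_0=\alpha_0+c_\lambda$. Equations (17) and (22) there lack the factor $\frac12$ that arises in maximizing \eqref{eq:square}. This error passes into (18)--(20). In addition, the last terms of (18) and (19) are multiplied by $\rho$ where they should be divided by it. As a check, let $A=F=C=D=I=P=0$. The state is then constant, and
\[
V_\lambda(x)=-\frac{M}{2\rho}x^2+\frac{Q^2}{2\rho K}+c_\lambda .
\]
This agrees with \eqref{eq:ric}, whereas the printed equations give $k_2=-\rho M$ and $k_0=Q^2/(\rho K)+c_\lambda$. Also, a large $M$ does not by itself produce a negative root. By Lemma~\ref{lem:root}, there is none if $M>I^2/K$, $F=D=0$ and $2A+C^2\su^2\ge\rho$.
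\end{remark}

\section{Solvability Equivalence and Exploration Cost}
\subsection{Equivalence of the Exploratory and Non-Exploratory Problems}
The hypotheses of Proposition~\ref{prop:lq} are also necessary. In this section we assume neither $M>I^2/K$ nor a lower bound on $\rho>0$.

\begin{proposition}\label{prop:equiv}
Let $\lambda>0$, $\alpha_2<0$ and $\alpha_1,\alpha_0\in\R$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $V_\lambda=w+c_\lambda$, and the Gaussian feedback $\fb^\lambda$ is optimal for the exploratory problem;
\item[(b)] $V_0=w$, and the feedback $u^*$ is optimal for the non-exploratory problem;
\item[(c)] system \eqref{eq:ric} holds, and $q(\ell)>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:lq}, (c) implies (a) and (b). Since (b) is (a) at weight zero, it remains to derive (c) from (a) for an arbitrary $\lambda\ge0$.

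Lemma~\ref{lem:adm} gives $\gamma(\ell)<\rho$. Hence all the entries in \eqref{eq:diag} are less than $\rho$, and $\rho-L_s$ is invertible on $\Pi$. The polynomial $g^*(x)=g(x,\fb^\lambda(\cdot\,;x))$ has second derivative $-q(\ell)$. Take $s=\su^2$ if $q(\ell)\ge0$, and $s=\sd^2$ otherwise, and put
\[
f=(\rho-L_s)^{-1}g^*,\qquad\text{so that}\qquad f''=-\frac{q(\ell)}{\rho-\gamma_s}.
\]
By the choice of $s$, we have $L^{\fb^\lambda}f=L_sf$, and therefore $g^*+L^{\fb^\lambda}f=\rho f$. By Lemma~\ref{lem:ito}(ii), $f(x)$ is the reward of $\fb^\lambda$ from $x$. Statement (a) thus gives $f=w+c_\lambda$. The equality in \eqref{eq:key} now yields $\rho w=h$, which is \eqref{eq:ric}. Finally, $q(\ell)>0$ by \eqref{eq:lyap}.
\end{proof}

\subsection{Cost of Exploration}
Let $\theta^*$ be the control generated by $\fb^\lambda$ from $x$. As in \cite{wzz,lff}, the exploration cost is
\[
\mathcal C(x)=V_0(x)-V_\lambda(x)-\lambda\,\mathcal E\Bigl[\int_0^\infty e^{-\rho t}\int_\R\theta_t^*(u)\ln\theta_t^*(u)\,du\,dt\Bigr].
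\]
\begin{proposition}\label{prop:cost}
If the equivalent statements of Proposition~\ref{prop:equiv} hold, then $\mathcal C(x)=\lambda/(2\rho)$ for every $x$.
\end{proposition}
\begin{proof}
The entropy of $\theta_t^*$ is the constant $\frac12\ln(2\pi e\lambda/\kappa)$. Hence $\mathcal C(x)=-c_\lambda+\frac{\lambda}{2\rho}\ln(2\pi e\lambda/\kappa)=\lambda/(2\rho)$.
\end{proof}

\subsection{The Limit of Small Exploration}
\begin{proposition}\label{prop:limit}
Suppose that the statements of Proposition~\ref{prop:equiv} hold for some $\lambda>0$. Then they hold for every $\lambda>0$. As $\lambda\to0$, $V_\lambda\to V_0$ uniformly, and $\fb^\lambda(\cdot\,;x)\to\delta_{u^*(x)}$ weakly for each $x$.
\end{proposition}
\begin{proof}
Neither statement (c) nor $\kappa$ involves $\lambda$. Both $V_\lambda-V_0=c_\lambda$ and the variance $\lambda/\kappa$ tend to zero.
\end{proof}

\section{Conclusion}
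For the scalar LQ problem under volatility uncertainty, Gaussian optimality with a strictly concave quadratic value function reduces to an algebraic criterion that is independent of the exploration weight. Exploration adds the constant $c_\lambda$ to the value and alters one off-diagonal entry of the generator, and neither change affects admissibility. The argument uses only (Q1) and (Q2). With $\sd=\su=1$, it therefore also proves the corresponding statements for the model of Wang et al.\ \cite{wzz}.

\section*{Appendix A: Proof of Lemma~\ref{lem:root}}
Let $\alpha_2<0$. By \eqref{eq:gain}, the first equation of \eqref{eq:ric} is equivalent to
\[
\max_{z\in\R}\bigl[\,|\alpha_2|(\rho-\gamma(z))-q(z)\bigr]=0 .
\]
Since $M>I^2/K$, we have $q>0$, so this is equivalent to \eqref{eq:ray}. The quotient in \eqref{eq:ray} does not depend on $\alpha_2$. It is continuous and tends to $-\su^2D^2/K\le0$ as $|z|\to\infty$. It therefore has a positive maximum exactly when $\gamma(z)<\rho$ for some $z$, and then \eqref{eq:ray} determines $\alpha_2$, and with it $\kappa$ and $\ell$. By \eqref{eq:lyap}, $A+F\ell\le\gamma(\ell)/2<\rho$. Hence the second equation of \eqref{eq:ric} determines $\alpha_1$, and the third determines $\alpha_0$. \hfill$\square$

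\end{document}
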